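# A nearly linear iteration lower bound for a second-order corrector wide neighborhood infeasible interior-point method

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kheirfam and Nasrollahi stated an $\mathcal O(n^{5/4}\log\varepsilon^{-1})$ iteration bound for a kernel-based infeasible interior-point method with a second-order corrector. We show that the exponent cannot be lowered below 1. We let the method take the largest step sizes, at most one, whose end point passes its tests. For every positive weight of the corrector and every large even $n$, there is a linear optimization problem with $n$ variables and real data on which the method, started from its prescribed point, needs $\Omega(n/\log^{24}n)$ iterations to halve the duality gap. For the original weight we lower the exponent $5/4$ to $7/6$. In the 1-norm neighborhood we lower it to 1, which is therefore optimal there. Finally, if the ratio of the two step sizes is bounded as in the original analysis, deleting the corrector gives $\mathcal O(\sqrt n\log\varepsilon^{-1})$ iterations in the original neighborhood. In that setting the corrector nearly squares the worst-case iteration count.

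**Keywords:** Linear optimization, infeasible interior-point methods, second-order corrector, wide neighborhoods, lower bounds

**AMS Subject classification:** 90C51, 90C05

## 1. Introduction

Infeasible interior-point methods (IIPMs) for linear optimization (LO) start from a positive point that need not satisfy the equality constraints. In narrow neighborhoods of the central path, $\mathcal O(n\log\varepsilon^{-1})$ bounds are due to Mizuno [11], Roos [12] and Yang and Yamashita [17], among others. The factor $\sqrt n$ is reached through a self-dual embedding [18]. Ai [1] and Ai and Zhang [2] introduced wide neighborhoods in which feasible methods keep the factor $\sqrt n$, and Liu et al. [10] gave an infeasible version with exponent $3/2$. Second-order terms lowered this exponent to $5/4$ [8, 16]. Kheirfam and Nasrollahi [9] stated the same exponent for directions induced by the kernel function $(t-1/t)^2$.

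Less is known about lower bounds. For feasible methods, Todd and Ye [14] proved a bound of order $n^{1/3}$, and Deza et al. [6] came close to $\sqrt n$. The exponential bound of Allamigeon et al. [3] needs a doubly exponential reduction of the gap. Cartis [4] and Salahi et al. [13] gave examples on which Mehrotra-type correctors behave badly. The closest result on IIPMs is due to Gu and Roos [7]. They showed that a key estimate in the analysis of [12] is sharp, but they did not count the iterations of a run.

We determine how far the bound of [9] can be improved, up to a gap of $1/6$ in the exponent. Section 3 makes the step rule precise. For that rule and the starting point of [9], we prove the following.

* With any positive corrector weight, halving the gap can take $\Omega(n/\log^{24}n)$ iterations (Theorem 2).
* With the weight of [9], $\mathcal O(n^{7/6}\log\varepsilon^{-1})$ iterations suffice. In the 1-norm neighborhood, $\mathcal O(n\log\varepsilon^{-1})$ suffice (Theorem 1(i)).
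* Without the corrector, $\mathcal O(\sqrt n\log\varepsilon^{-1})$ iterations suffice in the Euclidean neighborhood, provided that the centering step size is $\mathcal O(\sqrt n)$ times the predictor step size (Theorem 1(ii)).

From a feasible starting point, the method needs only $\mathcal O(\sqrt n\log\varepsilon^{-1})$ iterations in the Euclidean neighborhood, with or without the corrector. The slowdown thus comes from the interaction of the corrector with infeasibility. Without the corrector, every long predictor direction raises a bounded potential, so such directions are rare. Amortization of this general kind is used for other problems in [15]. The corrector can reset the potential in every iteration, at the cost of a few fresh coordinates. Our example is built around a prescribed run, as is customary in nonlinear optimization [5].

Sections 2 and 3 describe the problem and the algorithm. Section 4 proves the upper bounds, Section 5 proves the lower bound, and Section 6 concludes.

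**Notations.** Products and quotients of vectors are componentwise, $e$ is the all-one vector, $x^+=\max\{x,0\}$ and $x^-=\min\{x,0\}$. We put $\langle i\rangle=1+|i|$, and $[i=0]$ is 1 if $i=0$ and 0 otherwise. Constants in $\mathcal O$, $\Omega$ and $\asymp$ may depend on the fixed parameters $\tau,\beta,\gamma,K$ introduced below.

## 2. Preliminaries

Let $A\in R^{m\times n}$ have rank $m$, and consider
$$\min\{c^Tx: Ax=b,\ x\ge0\},\qquad(P)$$
$$\max\{b^Ty: A^Ty+s=c,\ s\ge0\}.\qquad(D)$$
We suppress $y$ and write $z=(x,s)$ and $\mu=x^Ts/n$. Fix $0<\tau\le\frac34$, $0<\beta\le\frac12$ and $p\in\{1,2\}$, and let
$$\mathcal N_p=\{z>0:\ \|(\tau\mu e-xs)^+\|_p\le\beta\tau\mu\}.$$
The neighborhood of [9] is $\mathcal N_2$, and all parameter values used there are covered. The prescribed starting point is
$$x^0=s^0=\rho e,\qquad \rho=\|x^*\|_\infty+\|s^*\|_\infty>0,\tag{1}$$
where $z^*=(x^*,s^*)$ is some optimal solution. We put
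$$B(z,z')=\tfrac12(x^Ts'+s^Tx'),\qquad \zeta=z^0-z^*\ge0,\qquad \Phi(z)=2B(\zeta,z).$$
The form $B$ vanishes on $\mathcal Z=\ker A\times\operatorname{range}A^T$.

## 3. The infeasible interior-point algorithm

Let $r_p=b-Ax$, $r_d=c-s-A^Ty$ and $f=\tau^2\mu^2(xs)^{-1}-xs$. The three directions of [9] are the unique solutions of
$$\begin{aligned}
&A\Delta x_-=r_p,\quad A^T\Delta y_-+\Delta s_-=r_d,&& s\Delta x_-+x\Delta s_-=f^-,\\
&\Delta z_+\in\mathcal Z,&& s\Delta x_++x\Delta s_+=f^+,\\
&\Delta z^c\in\mathcal Z,&& s\Delta x^c+x\Delta s^c=-\Delta x_-\Delta s_-.
\end{aligned}\tag{2}$$
For a corrector weight $\gamma\ge0$, the new point is
$$z(\theta,\alpha)=z+\theta\Delta z_-+\alpha\Delta z_++\gamma\theta^2\Delta z^c.\tag{3}$$
The method of [9] has $\theta=\alpha_1/2$, $\alpha=\alpha_2$ and $\gamma=4$.

Fix $K\in(0,\infty]$ and put $\bar\alpha(\theta)=\min\{1,Kn^{1/p}\theta\}$. A pair with $0<\theta\le\frac12$ and $0\le\alpha\le\bar\alpha(\theta)$ is *admissible* if
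$$(1-\theta)\mu\le\mu(\theta,\alpha)\le(1-\theta/5)\mu,\qquad z(\theta,\alpha)\in\mathcal N_p.\tag{4}$$
These are conditions (10)–(12) of [9]. That paper does not specify the range of the step sizes, and we take $\alpha_1,\alpha_2\le1$. The value $K=\infty$ imposes nothing else. The analysis in [9] uses the ray $\alpha=K\sqrt n\,\theta$ with $K=\sqrt{8/(\beta\tau)}$.

**Algorithm 1.** *Input:* $0<\varepsilon\le\frac12$ and the point (1). For $k=0,1,\dots$:

*Step 1.* Stop if $\mu_k\le\varepsilon\mu_0$.

*Step 2.* Solve (2) at $z^k$.

*Step 3.* Choose an admissible pair $(\theta,\alpha)$ with the largest $\theta$, and set $z^{k+1}=z^k(\theta,\alpha)$.

The residuals are $\nu$ times the initial ones, where $\nu$ is the product of the past factors $1-\theta$. Together with (4), this gives
$$z-z^*-\nu\zeta\in\mathcal Z,\qquad \Delta z_-+\nu\zeta\in\mathcal Z,\qquad \nu\rho^2\le\mu.\tag{5}$$
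With $(\tilde x,\tilde s)=\alpha\Delta z_++\gamma\theta^2\Delta z^c$, the new products are $xs+\theta f^-+\alpha f^++R$, where
$$R=(1-\gamma)\theta^2\Delta x_-\Delta s_-+\theta(\tilde s\Delta x_-+\tilde x\Delta s_-)+\tilde x\tilde s.\tag{6}$$
The first term of (6) is missing from [9, (9)], so the analysis there is really one of $\gamma=1$. For $\gamma=4$ this term turns out to be useful.

## 4. Analysis of the algorithm

Define
$$\|\Delta z\|_z^2=\frac1\mu e^T\Big(\frac sx\Delta x^2+\frac xs\Delta s^2\Big),\qquad \omega^2=n+\|\Delta z_-\|_z^2,\qquad \phi=\frac{\nu\Phi(z)}\mu.$$
The first and last estimates of the next lemma are standard; see [11] and [9, Lemma 6].

**Lemma 1.** *At every iterate, $0\le\phi\le2n$, $\ \nu\Phi(\Delta z_-)\ge\mu(\omega^2/2-2n)$, and $\omega=\mathcal O(n)$.*

*Proof.* Let $\bar z=z^*+\nu\zeta$. For each $i$, one of $\bar x_i,\bar s_i$ equals $\nu\rho$ and the other is at most $\rho$. Hence (5) gives
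$$\nu\Phi(z)\le2B(\bar z,z)=n\mu+B(\bar z,\bar z)\le2n\mu.$$
Since $|f^-|\le xs$, squaring the first product equation in (2) gives $-2\Delta x_-^T\Delta s_-\ge\mu(\omega^2-2n)$. By (5),
$$\nu\Phi(\Delta z_-)=-\Delta x_-^T\Delta s_--\nu^2B(\zeta,\zeta)\ge\mu(\omega^2/2-2n).$$
Finally, $xs\ge\tau\mu e/2$ implies $|\Delta z_-|\le\mathcal O(\omega)z$. As $\Phi$ has nonnegative coefficients, $\omega^2/2-2n\le\mathcal O(\omega)\phi=\mathcal O(n\omega)$. □

**Lemma 2.** *For a small constant $c_0>0$, there is an admissible pair with*

(i) *$\theta=c_0\sqrt n/\omega^2$, if $p=2$ and $\gamma\ge0$;*

(ii) *$\theta=c_0n^{-(4-1/p)/3}$, if $\gamma>1$.*

*Proof.* Rescale so that $x=s$ and $\mu=1$. Put $w=xs\ge\tau e/2$ and $r=(\tau e-w)^+$. Then
$$2r\le f^+\le3r,\qquad (w-\tau e)^+\le|f^-|\le2(w-\tau e)^+.$$
At least $n/2$ indices have $w_i\le2$, and for these $w_i-|f_i^-|\ge\tau^2/2$. Therefore
$$n/4\le e^T|f^-|\le(1-\tau^2/4)n.$$

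Take $\alpha=\min\{K,\frac1{100}\}n^{1/p}\theta$. In both cases $\theta\omega$, $\alpha$ and $\theta\omega^2/n$ are $\mathcal O(c_0)$. By (2), $\|(\tilde x,\tilde s)\|=\mathcal O(\alpha+\theta^2\omega^2)$. So the new point is positive, and
$$\|R\|_1=\mathcal O(\theta^2\omega^2+\alpha^2)=\mathcal O(c_0n\theta).$$
Also $0\le\alpha e^Tf^+\le0.03\,n\theta$. The two inequalities in (4) follow for small $c_0$.

We claim that $R\ge\theta f^--R'$ for some $R'\ge0$ with $\|R'\|_1=\mathcal O(c_0\alpha)$. In case (i), take $R'=|R|$ and use $\theta^2\omega^2=c_0\sqrt n\,\theta$. In case (ii), the inequality $(\Delta x_-+\Delta s_-)^2\le|f^-|$ gives
$$-2\Delta x_-\Delta s_-\ge\Delta x_-^2+\Delta s_-^2+f^-.$$
Thus the first term of (6) absorbs the second by Young's inequality, and
$$R\ge\tfrac{\gamma-1}2\theta^2f^--\tfrac{\gamma}{2(\gamma-1)}(\tilde x^2+\tilde s^2).$$
The last term has 1-norm $\mathcal O(\alpha^2+\theta^4n^4)=\mathcal O(c_0\alpha)$, which proves the claim.

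The new products $w'$ therefore satisfy $(\tau e-w')^+\le(1-2\alpha)r+R'$. The right-hand side has $p$-norm at most $\beta\tau$. Since $\mu'=\mu(\theta,\alpha)\le1$, we have $\tau\mu'e-w'\le\mu'(\tau e-w')$. So the new point lies in $\mathcal N_p$. □

**Theorem 1.**

(i) *If $\gamma>1$, Algorithm 1 stops after $\mathcal O(n^{7/6}\log\varepsilon^{-1})$ iterations for $p=2$, and after $\mathcal O(n\log\varepsilon^{-1})$ iterations for $p=1$.*

(ii) *If $\gamma=0$, $p=2$ and $K<\infty$, it stops after $\mathcal O(\sqrt n\log\varepsilon^{-1})$ iterations.*

(iii) *If $p=2$ and (1) is replaced by a feasible point of $\mathcal N_2$, it stops after $\mathcal O(\sqrt n\log\varepsilon^{-1})$ iterations for every $\gamma\ge0$ and every $K$.*

*Proof.* By (4), the step sizes $\theta$ of a run sum to $\mathcal O(\log\varepsilon^{-1})$. So (i) follows from Lemma 2(ii). At feasible points $\omega^2\le2n$, and the proof of Lemma 2(i) does not use (1). This gives (iii).

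For (ii), (5) gives $\nu\Phi(\Delta z_+)=-2B(\Delta z_-,\Delta z_+)\ge-\mathcal O(\mu\omega)$. Using $\alpha\le K\sqrt n\,\theta$ and Lemma 1, the next value of $\phi$ is at least
$$(1-\theta)\Big(\phi+\theta\big(\omega^2/2-2n-\mathcal O(\sqrt n\,\omega)\big)\Big)\ge\phi+\theta\omega^2/8-\mathcal O(n\theta).$$
Since $0\le\phi\le2n$, the numbers $\theta\omega^2$ sum to $\mathcal O(n\log\varepsilon^{-1})$. Each of them is at least $c_0\sqrt n$ by Lemma 2(i). □

## 5. Analysis of a worst-case example

Let $\gamma>0$, let $n$ be large and even, and put
$$\ell=\lceil\log n\rceil,\quad N=\lfloor n/\ell^{24}\rfloor,\quad J=\lceil n/\ell^{13}\rceil,\quad h=\ell^{12}/n,\quad W=\ell^5.$$
We prescribe iterations $k=0,\dots,N$. Let $h_0=1/\ell$ and $h_k=h$ for $k\ge1$, so that $\sum h_k=\mathcal O(1/\ell)$. Let
$$\nu_0=1,\qquad \nu_{k+1}=\nu_k-h_k,\qquad \theta_k=h_k/\nu_k,\qquad \alpha_k=\bar\alpha(\theta_k).$$
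Put $\mu_0=1$. For now, $\mu_1,\dots,\mu_{N+1}$ are free parameters in $[1-\ell^{-1/2},1+\ell^{-1/2}]$. All objects below depend continuously on them, and all estimates are uniform.

**Tracks.** A track is the history of one coordinate. It consists of a number $\sigma\in(0,\frac12]$, positive pairs $(x_k,s_k)$ with $x_0=s_0=1$, and pairs $u^k,v^k,q^k\in R^2$ with $v^0=0$. With $g=1-\tau^2\mu_k^2/(x_ks_k)^2$, we require
$$\begin{gathered}
\frac{u^k_x}{x_k}+\frac{u^k_s}{s_k}=-\theta_kg^+,\qquad
\frac{v^k_x}{x_k}+\frac{v^k_s}{s_k}=(-g)^+,\qquad
\frac{q^k_x}{x_k}+\frac{q^k_s}{s_k}=-\gamma\frac{u^k_xu^k_s}{x_ks_k},\\
(x_{k+1},s_{k+1})=(x_k,s_k)+u^k+\alpha_kv^k+q^k.
\end{gathered}\tag{7}$$

Let $\mathcal I$ be the set of labels $u_k,q_k$ $(0\le k\le N)$ and $v_k$ $(1\le k\le N)$. The labels $u_0,q_0$ are *initial*, and the others are *later*. A track defines $X,S\in R^{\mathcal I}$ by
$$(X_{u_k},S_{u_k})=u^k+h_k(1,1-\sigma),\qquad (X_{v_k},S_{v_k})=v^k,\qquad (X_{q_k},S_{q_k})=q^k.$$
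By (7), the track is determined by $\sigma$ and $S$. For a collection of tracks, let $G$ be the sum of their matrices $\frac12(XS^T+SX^T)$.

**Lemma 3.** *Suppose that $n/2$ tracks satisfy $G=0$, that each $\mu_k$ is the average of their products $x_ks_k$, that all of them have $x_1>\nu_1$, and that one has $\sigma=\frac12$. Then there is a strictly feasible pair (P), (D) with $n$ variables, for which (1) holds with $\rho=1$, with the following property. Each track gives two coordinates of a point $z^k$, namely $(x_k,s_k)$ and $(s_k,x_k)$. The residuals at $z^k$ are $\nu_k$ times the initial ones, and $u^k,v^k,q^k$ give in the same way $\theta_k\Delta z_-$, $\Delta z_+$ and $\gamma\theta_k^2\Delta z^c$.*

*Proof.* Collect each quantity over all tracks into a vector in $R^{n/2}$. Let $\mathcal L\subset R^n$ be spanned by the vectors $(X_a,S_a)$, $a\in\mathcal I$. The equation $G=0$ says that every $(S_a,X_a)$ lies in $\mathcal L^\perp$. Choose $A$ of full row rank with kernel $\mathcal L$, and put
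$$x^*=(0,\sigma),\qquad c=s^*=(\sigma,0),\qquad b=Ax^*.$$
Then $z^*$ is optimal and $\rho=1$. By the definition of $X$ and $S$, the vectors $u^k+h_k\zeta$, $v^k$ and $q^k$ lie in $\mathcal Z$. Hence so does $z^k-z^*-\nu_k\zeta$. Together with (7), this gives (2).

The vector $z^1-z^*-\nu_1\zeta\in\mathcal Z$ equals $x_1-\nu_1>0$ wherever $z^*$ vanishes. Adding a small multiple of it to $z^*$ gives a strictly feasible point. □

We first build tracks whose matrix $G$ is close to a positive diagonal matrix, and then cancel that matrix exactly. The hardest diagonal entries to obtain are those of the labels $u_k$, $k\ge1$. They come from a traveling wave.

**The wave.** For a small constant $\delta>0$, let $V_i=1+\max\{i,-i/\delta\}$, $i\in\mathbb Z$. We use two profiles, with $(\eta,\bar u_0)=(9\delta,\delta)$ and $(\eta,\bar u_0)=(6\delta,-\delta)$. For each of them put $\bar u_i=\eta$ for $i\ne0$, and
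$$\bar s_i=V_i-\eta i,\qquad r_i=2-\frac{\bar s_{i+1}}{\bar s_i}+\gamma\frac{\bar u_i^2}{\bar s_i^2},\qquad \bar x_{i+1}=r_i\bar x_i,\qquad P_i=\frac{\bar x_i\bar u_i}{\bar s_i}.$$
When both profiles occur together, $P'_i$ refers to the second.

**Lemma 4.** *One can fix $\delta$ and the two values $\bar x_0>0$ so that $\sum P_i=1$, $\sum P_i'=-1$, and $Q_i=8P_i+7P_i'$ satisfies*
$$\sum_i\big|Q_i-[i=0]\big|\le\tfrac18.$$
*Moreover, $r_i\asymp1$, $\ \bar s_i\asymp\langle i\rangle$, $\ \bar x_i\asymp\langle i\rangle^{-1}$ and $r_i-1=\mathcal O(\langle i\rangle^{-1})$.*

*Proof.* Until $\delta$ is fixed, constants are independent of $\delta$. For $i\ge1$ and for $i\le-2$, the number $e_i=\bar s_{i+1}/\bar s_i-1$ satisfies $|e_i|\le\min\{\frac12,1/|i|\}$, and $\bar u_i/\bar s_i=\mathcal O(\delta/|i|)$. Hence
$$\frac{\bar x_{i+1}\bar s_{i+1}}{\bar x_i\bar s_i}=1-e_i^2+\gamma(1+e_i)\frac{\bar u_i^2}{\bar s_i^2}$$
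is $1+\mathcal O(i^{-2})$ and at least $\frac34$. So, for $\pm i\ge1$, we have $\bar x_i\bar s_i\asymp\bar x_{\pm1}\bar s_{\pm1}$ and $\bar s_i\asymp|i|\bar s_{\pm1}$.

Next, $r_0=\eta+\gamma\delta^2$, $r_{-1}\ge1$ and $\bar s_{-1}\ge1/\delta$. These give $\bar x_{\pm1}/\bar s_{\pm1}=\mathcal O(\delta\bar x_0)$. Thus $P_0=\bar u_0\bar x_0$, while $P_i=\mathcal O(\delta^2\bar x_0/i^2)$ for $i\ne0$. The normalization is therefore possible, and it makes the displayed sum $\mathcal O(\delta)$. Fix $\delta$ small. The remaining assertions follow from the same estimates. □

For each profile and each integer $j$ with $|j|\le J$, we define a solution $(\hat x_k,\hat s_k)$ of (7) for $k\ge1$. Write $i=k-j$, and put $\hat s_k=\bar s_i$, $\hat u^k_s=-\bar u_i$ and $\hat v^k=0$. As long as $\hat x_k\hat s_k\ge1$, (7) reduces to
$$\hat x_{k+1}=\hat x_k\big(r_i-\theta_kg\,(1+\gamma\bar u_i/\bar s_i)\big).$$
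The right-hand side has derivative $r_i+\mathcal O(h)$ in $\hat x_k$, so the recursion can also be solved backwards. Prescribe $\hat x_k=W\bar x_i$ at the index $k\in\{1,\dots,N+1\}$ nearest to $j$. Then $\hat x_k=(1+\mathcal O(h|i|))W\bar x_i$ for all $k$, and in particular $\hat x_k\hat s_k\asymp W$. Consequently
$$\hat u^k_x=WP_i+\mathcal O(hW/\langle i\rangle),\qquad \hat q^k_x=W(\bar x_{i+1}-\bar x_i-P_i)+\mathcal O(hW/\langle i\rangle).\tag{8}$$

Each such solution yields two *twin* tracks, $(x_k,s_k)=(\lambda\hat x_k,\hat s_k/\lambda)$ for $k\ge1$, with their directions scaled in the same way. Here
$$\lambda=(1\pm\kappa)\lambda_j,\qquad \lambda_j=\frac{10\delta+\eta h_0}{h}+\eta(j-1),\qquad \sigma=1-\frac{\eta}{h\lambda},$$
and $\kappa$ is still to be chosen. In step 0, with $g=1-\tau^2$, let
$$u^0=-\tfrac12h_0g\,(1,1)\pm\chi(-1,1),\qquad q^0=(x_1,s_1)-(1,1)-u^0,$$
where $\chi>0$ is defined by
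$$\gamma\chi^2=x_1+s_1-2+h_0g+\gamma h_0^2g^2/4.$$
This satisfies (7). For $|\kappa|\le\frac12$ we have $s_1=o(1)$ and $\chi^2\asymp x_1\asymp W/(h\langle j\rangle)$, which tends to infinity.

Now $\lambda S_{u_0}=\pm\lambda\chi-\lambda h_0g/2+\eta h_0/h$. The sum of this quantity over the two twins is $\mathcal O(\lambda_j/\ell)$ at $\kappa=0$, and its derivative in $\kappa$ is $\asymp\lambda_j\chi$. We let $\kappa=o(1)$ be its unique zero. Then $\sigma$ is $0.1+o(1)$ or $0.4+o(1)$. Direct substitution gives, for $k\ge1$,
$$\begin{gathered}
\lambda S_{u_k}=(\eta-\bar u_0)[i=0],\qquad \lambda(S_{u_k}+S_{q_k})=V_{i+1}-V_i,\\
\sum_{\rm twins}\lambda S_{u_0}=0,\qquad \sum_{\rm twins}\lambda(S_{u_0}+S_{q_0})=2\big(V_{1-j}-10\delta/h\big).
\end{gathered}\tag{9}$$

**Lemma 5.** *The matrix $G$ of the wave tracks vanishes in the rows $v_k$. For $1\le k,l\le N$,*
$$G_{u_ku_l}=\delta W(Q_{k-l}+Q_{l-k})+\mathcal O(hW),\qquad G_{u_kq_l},\ G_{q_kq_l}=\mathcal O(W/\langle k-l\rangle).$$
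*Entries with one initial label are $\mathcal O(W\ell)$, and entries with two are $\mathcal O(W\ell/h)$.*

*Proof.* We have $X_{u_k}=\lambda\hat u^k_x+h$ and $X_{q_k}=\lambda\hat q^k_x$. The summand $h$ contributes $\mathcal O(Jh^2)$ to an entry with two later labels. It contributes $\mathcal O(h\sum\chi)=\mathcal O(\sqrt W)$ to an entry with one initial label. We may therefore drop it.

Fix $a\in\{u_k,q_k\}$, and let $Z_j$ be the sum of $X_a/\lambda$ over the four tracks with index $j$. Added over the two profiles, the main terms in (8) are $\mathcal O(W\langle i\rangle^{-2})$, and they sum to zero over $i\in\mathbb Z$. The errors and the omitted tails total $\mathcal O(hW\ell)=\mathcal O(W/J)$. Hence
$$\sum_{j=-J}^{j'}Z_j=\mathcal O\big(W/\langle k-j'\rangle\big)\qquad(|j'|\le J).\tag{10}$$

By (9), only the tracks with $j=l$ contribute to $\sum X_aS_{u_l}$, and $\eta-\bar u_0$ is $8\delta$ or $7\delta$. This sum is therefore $2\delta WQ_{k-l}+\mathcal O(hW)$ if $a=u_k$, and $\mathcal O(W/\langle k-l\rangle)$ if $a=q_k$. By (9) and (10),
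$$\sum X_a(S_{u_l}+S_{q_l})=\sum_{j\le l}Z_j-\frac1\delta\sum_{j>l}Z_j=\mathcal O(W/\langle k-l\rangle).$$
This proves the displayed estimates.

Twins have the same value of $X_a/\lambda$, so $\sum X_aS_{u_0}=0$. Summation by parts and (10) give
$$\sum X_a(S_{u_0}+S_{q_0})=\sum_j(V_{1-j}-10\delta/h)Z_j=\mathcal O(W\ell).$$
Also $S_a=\mathcal O(h)$, while $X_{u_0},X_{q_0}=\mathcal O(x_1)$ and $\sum x_1=\mathcal O(W\ell/h)$. This settles the entries with one initial label.

Finally, $X_{u_0}$, $S_{u_0}$ and $X_{q_0}-x_1$ are $\mathcal O(\sqrt{x_1})$, and $S_{u_0}+S_{q_0}=\mathcal O(1)$. The terms $x_1S_{u_0}$ cancel between twins by (9). So the entries with two initial labels are $\mathcal O(\sum x_1)$. □

**Sources, pumps and blockers.** All remaining tracks have $\sigma=\frac12$. A track is *idle* in step $k$ if the entries of $S$ for that step vanish. Suppose that $x_k,s_k$ are bounded below by a constant and $x_ks_k\ge\tau\mu_k$. Then an idle step multiplies $x_k$ and $s_k$ by $1+\mathcal O(h_k)$, has $v^k=0$, and has $X$-entries $\mathcal O(h_kx_k)$.

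The *move* $(\chi,\psi,\xi)$ is the following solution of (7), where the left-hand sides are divided componentwise by $(x_k,s_k)$:
$$\begin{aligned}
u^k&:\ -\tfrac12\theta_kg^+(1,1)+\chi(1,-1),\\
v^k&:\ \tfrac12(-g)^+(1,1)-\psi(1,-1),\\
q^k&:\ \tfrac\gamma2\big(\chi^2-\tfrac14(\theta_kg^+)^2\big)(1,1)+\xi(1,-1).
\end{aligned}$$
Put $\beta'=2^{-1/p}\beta$. The following tracks are idle except as stated.

* There are $\lceil n/\ell^2\rceil$ *sources*, with $S_{u_0}=h_0/4$ and $S_{q_0}=0$.
* A *pump* for step $k$ makes the move $(\ell^2,0,0)$ in step $k$. There are $\lceil n/\ell^{12}\rceil$ pumps for step 0 and one for each other step.
* For each $k$ there is one *blocker*. In step $k$ it makes the move $(0,\psi,\xi)$, where $\psi=1/\ell$ for $k\ge1$ and $\psi=0$ for $k=0$. We choose $\xi=\sqrt{1-(1-\beta')\tau}+o(1)\in(\frac12,1)$ so that its new product is exactly $(1-\beta')\tau\mu_{k+1}$. If $k<N$, it makes the move $(\chi_0,0,0)$ in step $k+1$. Here $\chi_0\ge3$ is a constant with $\gamma\chi_0^2/2-\chi_0\ge2/\sqrt\tau$, so that its product then exceeds 1.

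Let $D$ be the diagonal matrix with entries
$$d_{u_0}=\frac{(1+4\tau^2)n}{16\ell^4},\qquad d_{q_0}=\frac{\gamma^2n}{4\ell^4},$$
$$d_{u_k}=2\delta W,\qquad d_{q_k}=\frac{\gamma^2\ell^8}4,\qquad d_{v_k}=\frac{(1-\beta')\tau}4\big((1-\beta')^{-2}-1\big)^2\qquad(k\ge1).$$
Let $\pi_a=\sqrt N$ for initial labels and $\pi_a=1$ for later ones. We use the submultiplicative norm
$$\|E\|_\pi=\max_a\pi_a^{-1}\sum_{a'}|E_{aa'}|\pi_{a'}.$$

**Lemma 6.** *The matrix $G$ of the wave tracks, sources, pumps and blockers satisfies $\|D^{-1/2}GD^{-1/2}-I\|_\pi\le\frac14$.*

*Proof.* *Two initial labels.* A source has $X_{u_0}=h_0(\frac14+\tau^2)$ and $X_{q_0}=\mathcal O(h_0^2)$. A pump contributes $\mathcal O(\ell^4)$, $\mathcal O(\ell^6)$ and $(1+o(1))\gamma^2\ell^8/4$ to the entries $uu$, $uq$ and $qq$ of its step. The wave contributes $\mathcal O(n/\ell^6)$, and the blockers contribute $\mathcal O(1)$. So the normalized initial block is $I+o(1)$.

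*One initial label.* The sources contribute $\mathcal O(n\ell^{-2}h_0h)=\mathcal O(\ell^9)$ to an entry. The pumps for step 0 contribute $\mathcal O(n\ell^{-12}\cdot\ell^4\cdot h\ell^4)=\mathcal O(\ell^8)$. All other tracks together contribute $\mathcal O(\ell^6)$. After normalization these entries are $\mathcal O(\ell^{11}/\sqrt n)$. Their part of the norm is $\mathcal O(\ell^{11}\sqrt{N/n})=o(1)$.

*Two later labels.* The pump for step $k$ supplies $(1+o(1))d_{q_k}$, and blocker $k-1$ supplies $(1+o(1))d_{v_k}$. By Lemmas 4 and 5, the wave supplies $d_{u_k}$, with a normalized error of at most $\frac18+o(1)$ per row of the $uu$ block. The other contributions have the following absolute row sums.

* The wave and the pumps give $\mathcal O(\ell^4)$ in the $uu$ block, and $\mathcal O(\ell^6)$ in the $uq$, $qu$ and $qq$ blocks.
* The blockers give $\mathcal O(1/\ell)$ in the $vv$ block, and $\mathcal O(1)$ elsewhere.
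* The idle steps of pumps and blockers give entries $\mathcal O(h\ell^8)$, hence row sums $\mathcal O(\ell^{-4})$.

Since $d_{u_k}\asymp\ell^5$, $d_{q_k}\asymp\ell^8$ and $d_{v_k}\asymp1$, all of these are $o(1)$ after normalization. □

**Exact cancellation.** Let $E$ be symmetric with $\|E\|_\pi\le\frac12$, and put $H=I+E$. For every $a\in\mathcal I$ we add $M_a=\lceil\pi_a^2n/(N\ell)\rceil$ pairs of *adjusters*. The two tracks of a pair are given by $S=\pm S^a$, where
$$S^a_{a'}=H_{aa'}\sqrt{d_{a'}/(2M_a)}.$$

**Lemma 7.** *The adjusters are well defined, and they satisfy $\|S\|_1=\mathcal O(\ell^{-3/2})$ and $x_k,s_k=1+\mathcal O(1/\ell)$. Their matrix $G$ satisfies $\|D^{-1/2}GD^{-1/2}+H^2\|_\pi=\mathcal O(1/\ell)$.*

*Proof.* We have $d_{a'}=\mathcal O(\pi_{a'}^2n/(N\ell^4))$ for every label. This gives the bound on $\|S\|_1$. While $(x,s)=(x_k,s_k)$ is near $(1,1)$, (7) reads
$$u_s=S_{u_k}-\frac{h_k}2,\quad u_x=-\theta_kgx-\frac xsu_s,\quad v_x=-\frac xsS_{v_k},\quad q_x=-\frac xsS_{q_k}-\gamma\frac{u_xu_s}s.$$
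Summing over $k$ shows that $x_k,s_k=1+\mathcal O(1/\ell)$. In step $k$, the distance between the two tracks of a pair is multiplied by at most $1+\mathcal O(h_k)$, and it increases further by $\mathcal O(|S_{u_k}|+|S_{v_k}|+|S_{q_k}|)$. So it stays $\mathcal O(\ell^{-3/2})$. For a label $a'$ of step $k$, the vectors $X^\pm$ of the two tracks therefore satisfy
$$X^+_{a'}-X^-_{a'}=-2S^a_{a'}+\mathcal O\big(\ell^{-1}(|S^a_{a'}|+|S^a_{u_k}|)\big)+\mathcal O(h_k\ell^{-3/2}),\tag{11}$$
where the term $|S^a_{u_k}|$ is needed only for $a'=q_k$.

The pair contributes the symmetric part of $(X^+-X^-)(S^a)^T$. After summation and normalization, the first term of (11) gives $-H^2$. The second gives a matrix of norm $\mathcal O(\ell^{-1}\|H\|_\pi^2)$, because $d_{u_k}=\mathcal O(d_{q_k})$ and $\pi_{u_k}=\pi_{q_k}$. The third gives, in position $(a',a'')$,
$$\mathcal O\Big(h_k\ell^{-3/2}d_{a'}^{-1/2}\sum_a\sqrt{M_a}\,|H_{aa''}|\Big)
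=\mathcal O\Big(\frac{h_k}{\ell^2}\sqrt{\frac n{Nd_{a'}}}\;\pi_{a''}\Big)
=\mathcal O\Big(\frac{\pi_{a'}\pi_{a''}}{\ell N}\Big).$$
Since $\sum\pi_a^2=5N$, this matrix and its transpose have norm $\mathcal O(1/\ell)$. □

So far we have used $\mathcal O(n/\ell)$ tracks. We complete the collection to $n/2$ tracks with tracks that are always idle. These contribute nothing to $G$.

**Lemma 8.** *The parameters $\mu_1,\dots,\mu_{N+1}$ and $E$ can be chosen so that the hypotheses of Lemma 3 hold.*

*Proof.* Map $(\mu_1,\dots,\mu_{N+1},E)$ to the averages of the products $x_ks_k$ and the matrix $E+\frac12D^{-1/2}GD^{-1/2}$, where $G$ now includes all tracks. This map is continuous.

The wave tracks, pumps and blockers have total product $\mathcal O(n/\ell^4)$, and every other product is $1+\mathcal O(1/\ell)$. So the averages are $1+\mathcal O(1/\ell)$. By Lemmas 6 and 7, the new matrix is $\frac12(E'-E^2)$ with $E'$ symmetric and $\|E'\|_\pi\le\frac14+o(1)$. Its norm is less than $\frac12$. By Brouwer's theorem there is a fixed point. At it, $G=0$ and the $\mu_k$ are the averages.

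The wave tracks, the pumps for step 0 and blocker 0 have $x_1>1$. Every other track has
$$x_1-\nu_1=h_0\big(\tfrac12+\tau^2\big)-S_{u_0}-S_{q_0}+o(h_0)>0.\qquad\square$$

We can now prove the main result.

**Theorem 2.** *Fix $0<\tau\le\frac34$, $0<\beta\le\frac12$, $p\in\{1,2\}$, $K\in(0,\infty]$ and $\gamma>0$. For every sufficiently large even $n$, there is a strictly feasible pair (P), (D) with $n$ variables and real data on which Algorithm 1, started from a point of the form (1), needs more than $n/\lceil\log n\rceil^{24}$ iterations for every $\varepsilon\le\frac12$.*

*Proof.* Take the problem given by Lemmas 3 and 8. Since $\mu_k=1-o(1)$ for all $k\le N+1$, it suffices to show that the algorithm generates the points $z^k$. Regard $u=u^k$, $v=v^k$ and $q=q^k$ as vectors in $R^{2n}$. Then
$$z^k(t\theta_k,\alpha)=z^k+tu+\alpha v+t^2q.$$

*The prescribed step is admissible.* Since $u+h_k\zeta$, $v$ and $q$ lie in $\mathcal Z$, expanding the gap gives
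$$\begin{aligned}
n\mu(t\theta_k,\alpha)={}&n\mu_k+t\theta_ke^Tf^-+\alpha e^Tf^+\\
&+(\gamma-1)t^2h_k\big(\Phi(u)+h_kB(\zeta,\zeta)\big)-th_k\big(\alpha\Phi(v)+t^2\Phi(q)\big).
\end{aligned}$$
The vectors $u,v,q$ have 1-norm $o(n)$. Indeed, the wave contributes $\mathcal O(W\ell/h)$, the pumps contribute $\mathcal O(n/\ell^8)$, the blockers contribute $\mathcal O(N)$, and every other track contributes $o(1)$. So their values under $\Phi$ are $o(n)$. Moreover $B(\zeta,\zeta)\le n$, $\ e^Tf^-=-(1-\tau^2+o(1))n$ and $e^Tf^+=\mathcal O(1)$. Hence, for $0\le t\le2$ and $0\le\alpha\le1$,
$$\partial_t\mu=-(1-\tau^2+o(1))\theta_k,\qquad \partial_\alpha\mu=o(h),\tag{12}$$
and $\partial_\alpha\mu=0$ if $k=0$. As $\frac15<1-\tau^2<1$, the pair $(\theta_k,\alpha_k)$ satisfies both inequalities in (4).

At $z^{k+1}$, only the two coordinates of blocker $k$ have products below $\tau\mu_{k+1}$. Each falls short by $\beta'\tau\mu_{k+1}$. So $z^{k+1}$ lies on the boundary of $\mathcal N_p$, and the step is admissible.

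*No other admissible step is as long.* Let $(t\theta_k,\alpha)$ be admissible with $t\ge1$. Along this step, the pair $(x_k,s_k)$ of blocker $k$ is multiplied by $(\varphi(t)+y,\ \varphi(t)-y)$, where
$$\varphi(t)=1-\tfrac12t\theta_kg-\tfrac\gamma8t^2\theta_k^2g^2,\qquad y=\xi t^2-\psi\alpha.$$
Let $y_0=\xi-\psi\alpha_k$. We have $\xi>\frac12$ and $\alpha\le\bar\alpha(t\theta_k)\le t\alpha_k$. Therefore
$$y-y_0\ge\tfrac12(t-1)+\psi|\alpha-\alpha_k|.$$
Positivity forces $y<\varphi(t)\le1$, and so $t\le2$. Since $\varphi$ is decreasing, the product of the blocker lies below $(1-\beta')\tau\mu_{k+1}$ by $\Omega(y-y_0)$. By (12), $\mu(t\theta_k,\alpha)$ differs from $\mu_{k+1}$ by only $o(y-y_0)$. If $y>y_0$, the new point thus lies outside $\mathcal N_p$. Hence $t=1$, and $\alpha=\alpha_k$ if $k\ge1$. For $k=0$ the value of $\alpha$ is irrelevant, because $\Delta z_+=0$. □

**Remark 1.** Since $\alpha_k=\bar\alpha(\theta_k)$, the prescribed pair is the componentwise greatest admissible pair. The theorem therefore does not depend on how the two step sizes are ranked. It does use the fact that (4) is tested at the new point only, as in [9], because the first arc leaves the positive orthant. We do not prove the bound for a variant that also tests all intermediate points.

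**Corollary 1.** *Let $\gamma=4$, as in [9], and fix $\varepsilon\le\frac12$. Consider the worst-case number of iterations of Algorithm 1 over problems with at most $n$ variables.*

(i) *For $p=2$, it lies between $\Omega(n/\log^{24}n)$ and $\mathcal O(n^{7/6})$.*

(ii) *For $p=1$, it is $n^{1+o(1)}$.*

(iii) *For $p=2$ and $K<\infty$, replacing $\gamma=4$ by $\gamma=0$ lowers it to $\mathcal O(\sqrt n)$.*

*Proof.* Combine Theorems 1 and 2. □

## 6. Conclusions

With largest admissible steps, the exponent $5/4$ of [9] can be lowered to $7/6$ but not below 1. In the 1-norm neighborhood the exponent is exactly 1. When the ratio of the step sizes is bounded as in the analysis of [9], the corrector raises the worst-case exponent from at most $1/2$ to at least 1.

The example is asymptotic, and its data come from a fixed-point argument. We have not optimized the power of $\log n$. The exact exponent for $\mathcal N_2$ remains open. Our construction uses fresh coordinates in every iteration, so a superlinear lower bound would need a different idea.
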